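# SOLVABILITY OF THE ALBER–YAO PROXIMAL STEP IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected proximal point algorithm of Alber and Yao is implicit, and its convergence theory assumes that the iterates exist. We examine this assumption in a uniformly convex and uniformly smooth Banach space $E$. If $E$ contains an isomorphic copy of $\ell_p$, $p\ne2$, then a step from a feasible point can have no solution, even when the constraint set is a line and the convex objective is Lipschitz with bounded level sets. For Lipschitz convex objectives, all steps have nonempty compact solution sets if and only if the duality mapping is weakly sequentially continuous, and if and only if all steps in $E\oplus_2E$ are solvable. For objectives that are also continuously differentiable, nonempty compact solution sets characterize Kalton's property (L). Thus differentiability restores existence in $\ell_p$. We show that it does not do so in $L_p[0,1]$, $p\neq2$.

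*Key words and phrases*: Proximal point algorithm, Metric projection, Generalized projection, Duality mapping, Property $(m_2)$, Property (L).

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space and let $f$ be a continuous convex function on that space. For minimizing $f$ over $C$, the *proximal point algorithm* of Martinet [16] and Rockafellar [17] reads

$$x_{n+1}\in P_C(x_n-\lambda_n\partial f(x_{n+1})),\qquad n=0,1,2,\ldots, \tag{1}$$

where $\lambda_n>0$ and $P_C$ is the metric projection. This inclusion has exactly one solution, the minimizer of $2\lambda_nf+\|\cdot-x_n\|^2$ over $C$.

Now let $E$ be a uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. Alber and Yao [3] proposed the scheme

$$x_{n+1}\in Q_C\big(x_n-\lambda_nJ^{-1}\partial f(x_{n+1})\big),\qquad n=0,1,2,\ldots, \tag{2}$$

for nonsmooth convex $f$, where $Q_C$ is a projection onto $C$. Their Theorem 2.3, which we quote from [7], gives convergence of $f(x_n)$ to the minimum when $\inf\lambda_n>0$, a minimizer exists, $\partial f$ is bounded and the initial level set is bounded. The existence of the iterates is a further hypothesis. Starting from that work, Ceng, Huang and Liou [7] built strongly convergent hybrid methods on the step

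$$\tilde x_n\in\Pi_CJ^{-1}\big(Jx_n-\lambda_n\partial f(\tilde x_n)\big), \tag{3}$$

where $\Pi_C$ is Alber's generalized projection [1]. They too assume that the step is solvable.

These two hypotheses look alike but are quite different. For finite continuous $f$, (3) is the optimality condition of a coercive, strictly convex problem of the kind used in [2, 12], so it is always solvable. The same is true of (2) when $E$ is a Hilbert space or $C=E$. In general (2) has no evident variational form, and we know of no earlier study of whether it can be solved.

This paper takes up that question. All results hold both for $Q_C=\Pi_C$, as (2) is written in [7], and for $Q_C=P_C$, unless one of them is specified. The step size is arbitrary but prescribed.

**(A)** For Lipschitz convex $f$, every step (2) has a nonempty compact solution set if and only if $J$ is weakly sequentially continuous. This is also equivalent to the mere solvability of every such step in $E\oplus_2E$ (Theorem 4.4).

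**(B)** Suppose that $E$ contains an isomorphic copy of $\ell_p$, $p\ne2$, or is a non-Hilbert Banach function space over a nonatomic $\sigma$-finite measure space. Then (2) can be unsolvable with $C$ a line, $x_n\in C$, and $f$ Lipschitz with bounded level sets and a global minimizer in $C$ (Theorem 4.5). In particular, no uniformly convex and uniformly smooth renorming of $\ell_p$ or $L_p[0,1]$ repairs the scheme.

**(C)** For Lipschitz convex $f$ of class $C^1$, every step has a nonempty compact solution set if and only if $E$ has property (L), as $\ell_p$ does (Theorem 5.1). In $L_p[0,1]$, $p\ne2$, existence fails even for such $f$, with $C$ a closed subspace (Theorem 5.2).

We do not decide whether mere solvability in $E$ itself always forces weak continuity of $J$.

Several of our tools are borrowed. The existence proof follows the Galerkin argument for operators of type $(S)_+$; see Browder [5]. The iterated limits in §4 come from the theory of spreading and asymptotic models [6, 9]. In §5 we use Klee's idea [13] of avoiding fixed points by moving along a ray, and Azagra's gluing of convex functions by smooth maxima [4].

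## 2. PRELIMINARIES

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, and $1<p<\infty$. Then $E$ is reflexive, $J:E\to E^*$ is a homogeneous bijection, and $J$, $J^{-1}$ are uniformly continuous on bounded sets. We use the following form of the Eberlein–Šmulian theorem: in a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set.

Put $\phi(u,z)=\|u\|^2-2\langle u,Jz\rangle+\|z\|^2$. For a nonempty closed convex set $C$, the points $P_Cz$ and $\Pi_Cz$ minimize $\|\cdot-z\|$ and $\phi(\cdot,z)$ over $C$. Fix $Q\in\{P,\Pi\}$ and define

$$R(z,u)=J(z-u)\ \text{ if }Q=P,\qquad R(z,u)=Jz-Ju\ \text{ if }Q=\Pi .$$

In both cases $R(z,0)=Jz$, the mapping $Q_C$ is continuous, and (see [1])

$$u=Q_Cz\iff u\in C\ \text{ and }\ \langle v-u,R(z,u)\rangle\le0\ \text{ for all }v\in C. \tag{4}$$

Comparing $Q_Cz$ with any $v\in C$ gives

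$$\|Q_Cz\|\le2\|z\|+\|v\|. \tag{5}$$

We absorb the step size into $f$ and denote the solution set of one step by

$$\Sigma(C,f,x)=\{u\in C: u=Q_C(x-J^{-1}\xi)\text{ for some }\xi\in\partial f(u)\}.$$

A *line* is a one-dimensional subspace. We call $f:E\to\mathbf R$ *admissible for* $C$ if it is convex and Lipschitz, has bounded level sets, and attains its minimum over $E$ at a point of $C$.

If $f$ is convex and $L$-Lipschitz and $\mu>0$, the *Moreau envelope*

$$f^\mu(z)=\min_{z'}\Big\{f(z')+\frac{\|z-z'\|^2}{2\mu}\Big\}$$

is convex, $L$-Lipschitz and $C^1$, and $f-\mu L^2/2\le f^\mu\le f$. Moreover $\nabla f^\mu(z)\in\partial f(z')$ for some $z'$ with $\|z-z'\|\le\mu L$. Recall also that an everywhere Fréchet differentiable convex function is $C^1$.

The space $E$ has *property* $(m_2)$ of Kalton and Werner [11] if

$$\|h+y_n\|^2-\|y_n\|^2\to\|h\|^2\quad\text{whenever }h\in E,\ y_n\rightharpoonup0 .$$

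It has *property* (L) of Kalton [10] if

$$\|h+y_n\|-\|h+z_n\|\to0\quad\text{whenever }h\in E,\ y_n\rightharpoonup0,\ z_n\rightharpoonup0,\ \|y_n\|-\|z_n\|\to0 .$$

Clearly $(m_2)$ implies (L). Subspaces of $\ell_p$-sums of finite-dimensional spaces have (L), and for $p=2$ they have $(m_2)$.

**Lemma 2.1.** (Kamimura and Takahashi [12]). *If $\{a_n\}$ and $\{b_n\}$ are bounded and $\phi(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$.*

Since $\phi(a,b)\le2\langle a-b,Ja-Jb\rangle$, it follows that $J$ is uniformly monotone on bounded sets. Hence, given $r,\varepsilon>0$, there is $\rho>0$ such that

$$\langle u-u',R(z,u')-R(z,u)\rangle\ge\rho\quad\text{if }\|z\|,\|u\|,\|u'\|\le r,\ \|u-u'\|\ge\varepsilon. \tag{6}$$

Part (i) of the next lemma is well known; compare [14].

**Lemma 2.2.**

(i) *$E$ has $(m_2)$ if and only if $J$ is weakly sequentially continuous. In this case $J$ and $J^{-1}$ are weakly continuous on bounded sets.*

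(ii) *Let $E$ have (L). If $\{y_n\}$ is bounded, $w_n\rightharpoonup0$ and $\liminf\langle w_n,Jy_n\rangle\ge0$, then $\liminf\langle w_n,J(y_n+h)\rangle\ge0$ for every $h\in E$.*

(iii) *If $E$ fails (L), there are $x\in E$, a bounded sequence $\{y_n\}$ and $w_n\rightharpoonup0$ with $\langle w_n,Jy_n\rangle=0$ and $\langle w_n,J(x-y_n)\rangle=1$.*

*Proof.* (i) Let $y_n\rightharpoonup0$. The convex function $s\mapsto\frac12\|h+se+y_n\|^2-\frac12\|y_n\|^2$ has derivative $\langle e,J(h+se+y_n)\rangle$. Under $(m_2)$ these functions converge pointwise to the differentiable function $\frac12\|h+se\|^2$, so their derivatives converge. The converse follows by integration, with $h=0$. By the Eberlein–Šmulian theorem, $J$ is then weakly continuous on balls. It maps each ball about $0$, which is weakly compact, bijectively onto the corresponding dual ball. Hence $J^{-1}$ is weakly continuous on balls too.

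(ii) We may assume $\dim E=\infty$. Fix unit vectors $z_n\rightharpoonup0$. By (L), the limit $N_a(r)=\lim\|a+rz_n\|^2$ exists, and it equals $\lim\|a+t_n\|^2$ whenever $t_n\rightharpoonup0$ and $\|t_n\|\to|r|$. The function $N_a$ is even, and it is strictly convex by uniform convexity. So it is strictly increasing on $[0,\infty)$.

Suppose that $\lim\langle w_n,J(y_n+h)\rangle<0$ along a subsequence. For some small $s>0$ we then have

$$\limsup\big(\|y_n+h+sw_n\|^2-\|y_n+h\|^2\big)<0 .$$

We may assume that $y_n=y+t_n$ with $t_n\rightharpoonup0$, $\|t_n\|\to r$ and $\|t_n+sw_n\|\to r'$. Then $N_{y+h}(r')<N_{y+h}(r)$, so $r'<r$ and $N_y(r')<N_y(r)$. This contradicts $\|y_n+sw_n\|^2\ge\|y_n\|^2+2s\langle w_n,Jy_n\rangle$.

(iii) After rescaling, there are $h$ and weakly null sequences of unit vectors $a_n,b_n$ with $\|h+a_n\|-\|h+b_n\|\not\to0$. For sufficiently large $k(n)\geq n$, both $\|a_n+a_{k(n)}\|$ and $\|b_n+a_{k(n)}\|$ are at least $1/2$. Replacing one of the two sequences by $\{a_{k(n)}\}$, we may therefore assume $\|a_n+b_n\|\ge1/2$. Then for $t\in[0,1]$,

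$$\|(1-t)a_n+tb_n\|\ge\max\{|1-2t|,\tfrac14-|1-2t|\}\ge\tfrac18 .$$

Let $\gamma_n(t)$ be the normalization of this vector. The derivatives $\gamma_n'(t)$ are uniformly bounded, they are weakly null for each $t$, and $\langle\gamma_n',J\gamma_n\rangle=0$. Also

$$\int_0^1\langle\gamma_n'(t),J(h+\gamma_n(t))\rangle\,dt=\tfrac12\|h+b_n\|^2-\tfrac12\|h+a_n\|^2\not\to0 .$$

By dominated convergence, for some $t$ the integrand stays away from $0$ along a subsequence. Along it take $x=-h$, $y_n=\gamma_n(t)$, and for $w_n$ a suitable multiple of $\gamma_n'(t)$. ∎

We fix the convex $C^1$ function $\theta$ on $\mathbf R$ with $\theta(0)=0$ and $\theta'(t)=\min\{1,\max\{0,t\}\}$.

**Lemma 2.3.** *Let $C$ be a closed subspace, $x\in E$, and $F$ a Lipschitz convex function with $\inf_CF=-\infty$. Then $\Sigma(C,f,x)=\Sigma(C,F,x)$ for some $f$ admissible for $C$, which is $C^1$ if $F$ is.*

*Proof.* Let $L$ be a Lipschitz constant of $F$ and put $r=2(\|x\|+3L)$. Choose $z_0\in C$ with $F(z_0)+1\le F(z)$ whenever $\|z\|\le r+1$. In particular $\|z_0\|>r+1$. Define

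$$f(z)=\theta\Big(F(z)-F(z_0)+2L\,\theta(\|z\|-\|z_0\|)\Big).$$

This function is convex, $3L$-Lipschitz, coercive and nonnegative, and $f(z_0)=0$. It is $C^1$ if $F$ is. On the ball of radius $r+1$ the difference $f-F$ is constant, and by (5) both solution sets lie in the ball of radius $r$. ∎

## 3. EXISTENCE THEOREMS

**Theorem 3.1.** *Let $C\subset E$ be nonempty, closed and convex, $x\in E$, and $f:E\to\mathbf R$ convex and Lipschitz. Suppose that $E$ has $(m_2)$, or that $E$ has (L) and $f$ is $C^1$. Then $\Sigma(C,f,x)$ is nonempty and compact.*

*Proof.* We proceed in three steps. Note that $E$ has (L) in both cases.

*Step 1. Approximate solutions.* Fix $v_0\in C$. Consider pairs $\alpha=(D,\mu)$, where $0<\mu\le1$ and $D$ is the convex hull of a finite subset of $C$ containing $v_0$. Direct them by increasing $D$ and decreasing $\mu$. Brouwer's theorem gives $u_\alpha\in D$ with

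$$u_\alpha=Q_D(x-y_\alpha),\qquad y_\alpha=J^{-1}\nabla f^\mu(u_\alpha).$$

The nets $\{y_\alpha\}$ and $\{u_\alpha\}$ are bounded, the latter by (5). We have $Jy_\alpha\in\partial f(z_\alpha)$ with $\|z_\alpha-u_\alpha\|\to0$. For each $v\in C$, eventually

$$\langle v-u_\alpha,R(x-y_\alpha,u_\alpha)\rangle\le0. \tag{7}$$

We take limits along an ultrafilter containing the tails of the directed set. Let $u\in C$ be the weak limit of $u_\alpha$, and put $w_\alpha=u_\alpha-u$.

*Step 2. We show that $\|w_\alpha\|\to0$.* By weak lower semicontinuity,

$$\lim\langle w_\alpha,Jy_\alpha\rangle=\lim\langle z_\alpha-u,Jy_\alpha\rangle\ge\lim f(z_\alpha)-f(u)\ge0 .$$

Fix $h\in E$. By the Eberlein–Šmulian theorem in $E\times\mathbf R^2$, the weak limit of

$$\big(w_\alpha,\ \langle w_\alpha,Jy_\alpha\rangle,\ \langle w_\alpha,J(y_\alpha+h)\rangle\big)$$

is also attained along a sequence of indices. So Lemma 2.2(ii) yields $\lim\langle w_\alpha,J(y_\alpha+h)\rangle\ge0$. Taking $h=u-x$ if $Q=P$ and $h=-x$ if $Q=\Pi$, we get $\lim\langle w_\alpha,R(x-y_\alpha,u)\rangle\le0$. Together with (7) for $v=u$, this gives

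$$\lim\langle w_\alpha,R(x-y_\alpha,u)-R(x-y_\alpha,u_\alpha)\rangle\le0,$$

and (6) proves the claim.

*Step 3. Passage to the limit.* Since $z_\alpha\to u$ in norm, the weak limit $\xi$ of $Jy_\alpha$ belongs to $\partial f(u)$. Moreover

$$R(x-y_\alpha,u_\alpha)\rightharpoonup R(x-J^{-1}\xi,u).$$

Under $(m_2)$ this follows from Lemma 2.2(i). For $f$ of class $C^1$ it holds because $Jy_\alpha\to\xi$ in norm. By (7) and (4), $u\in\Sigma(C,f,x)$.

Finally, Steps 2 and 3 apply to any sequence in $\Sigma(C,f,x)$, with $z_n=u_n$ and a free ultrafilter on $\mathbf N$. They show that the sequence has a norm cluster point in $\Sigma(C,f,x)$. ∎

In these spaces the existence hypothesis can thus be removed from the convergence theory. Once the iterates exist, the convergence below is of the kind proved in [3].

**Corollary 3.2.** *Let $Q=P$, $x_0\in C$ and $\inf\lambda_n>0$. Let $f:E\to\mathbf R$ be continuous and convex, with $\partial f$ bounded on bounded sets and $A=\{v\in C:f(v)\le f(x_0)\}$ bounded. Suppose that $E$ has $(m_2)$, or that $E$ has (L) and $f$ is $C^1$. Then (2) can be continued at every stage, and $f(x_n)$ decreases to $\min_Cf$ for every choice of the iterates.*

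*Proof.* Suppose that $x\in C$ and $u=P_C(x-\lambda y)$ with $Jy\in\partial f(u)$. Put $d=(x-u)/\lambda$. By (4), $\langle u-v,J(y-d)\rangle\le0$ for all $v\in C$. Taking $v=x$ gives

$$f(x)-f(u)\ge\lambda\langle d,Jy\rangle\ge\lambda\langle d,Jy-J(y-d)\rangle\ge0. \tag{8}$$

Let $B$ be an open ball containing all points within distance $1$ of $A$. Let $L$ exceed the supremum of the norms of the subgradients of $f$ on $B$. The function $\tilde f(z)=\min_{z'}\{f(z')+L\|z-z'\|\}$ is convex and Lipschitz, and equals $f$ on $B$. It is $C^1$ if $f$ is, because $\tilde f(z+h)-\tilde f(z)\le f(z'+h)-f(z')$ at a minimizing $z'$. The convex set $\{v\in C:\tilde f(v)\le f(x_0)\}$ meets $B$ exactly in $A$, so it equals $A$.

For $x_n\in A$, Theorem 3.1 gives a point of $\Sigma(C,\lambda_n\tilde f,x_n)$. By (8) for $\tilde f$, this point lies in $A$, and so it solves (2).

By (8), every sequence generated by (2) stays in $A$ and $f(x_n)$ decreases to a finite limit. The corresponding $y_n$ and $d_n$ are bounded, so (8) and uniform monotonicity give $d_n\to0$. Hence for $v\in C$,

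$$f(x_{n+1})-f(v)\le\langle x_{n+1}-v,Jy_n-J(y_n-d_n)\rangle\to0. \qquad ∎$$

## 4. NONEXISTENCE THEOREMS FOR NONSMOOTH FUNCTIONALS

As $u$ approaches a point along a line, subgradients at $u$ may converge weakly without converging in norm. The right-hand side of (2) can then jump across the diagonal. The first lemma produces such a jump.

**Lemma 4.1.** *Let $\|e\|=1$, $C=\mathbf Re$, $\delta>0$ and $\xi_k\rightharpoonup\xi$ in $E^*$. Put $q=P_CJ^{-1}\xi$ and*

$$G(\eta)=\langle e,J(q-J^{-1}\eta)\rangle,\qquad\eta\in E^* .$$

(i) *If $|G|\ge\delta$ on the segments $[\xi_k,\xi_{k+1}]$ for all large $k$, then $\Sigma(C,f,x)=\emptyset$ for some $x\in C$ and some admissible $f$.*

(ii) *If $|G(\xi_k)|\ge\delta$ for all large $k$, then $\Sigma(C,f,x)$ is not closed for some $x\in C$ and some admissible $f$.*

*Proof.* Note that $G(\xi)=0$. Also $a:=\langle e,\xi\rangle\ne0$, since otherwise $q=0$ and $G(\xi_k)=-\langle e,\xi_k\rangle\to0$.

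(i) By connectedness, after replacing $e$ by $-e$ if necessary, $G\le-\delta$ on the segments in question. Put

$$\eta_k=\xi_k+\big(2^{1-k}-\langle e,\xi_k-\xi\rangle\big)Je,\qquad\eta_\infty=\xi .$$

Then $\|\eta_k-\xi_k\|\to0$ and $\langle e,\eta_k\rangle=a+2^{1-k}$. Let $x=q+\varepsilon e$ and

$$H(\eta,s)=\langle e,R(x-J^{-1}\eta,se)\rangle .$$

By (6), $H$ is strictly decreasing in $s$. For small $\varepsilon>0$ and large $k_0$, strict monotonicity and uniform continuity give

$$H(\xi,0)>0,\qquad H(\eta,0)\le-\delta/2\quad\text{for }\eta\in[\eta_k,\eta_{k+1}],\ k\ge k_0. \tag{9}$$

We also require $2^{1-k_0}<|a|$. With $2^{-\infty}=4^{-\infty}=0$, define the Lipschitz convex function

$$F(z)=\max_{k_0\le k\le\infty}\{\langle z,\eta_k\rangle-4^{-k}\}.$$

Since $\eta_k\rightharpoonup\eta_\infty$, the terms depend continuously on $k$ in the compact set $\{k_0,k_0+1,\dots,\infty\}$. By the Ioffe–Tikhomirov formula [18, Theorem 2.4.18], $\partial F(z)$ is therefore the closed convex hull of those $\eta_k$ at which the maximum is attained. At $z=se$ the $k$-th term is

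$$as+s^2-(s-2^{-k})^2 .$$

Thus $\partial F(se)=\{\xi\}$ for $s\le0$, while for $s>0$ the set $\partial F(se)$ lies in one of the segments $[\eta_k,\eta_{k+1}]$.

By (4), $se\in\Sigma(C,F,x)$ means that $H(\eta,s)=0$ for some $\eta\in\partial F(se)$. But for such $\eta$, (9) gives $H(\eta,s)>0$ if $s\le0$ and $H(\eta,s)<0$ if $s>0$. So $\Sigma(C,F,x)=\emptyset$. The slopes of $s\mapsto F(se)$ lie in $[a,a+2^{1-k_0}]$, which does not contain $0$. Hence $\inf_CF=-\infty$, and Lemma 2.3 applies.

(ii) Pass to a subsequence and choose the sign of $e$ so that $G(\xi_k)\le-\delta$. Insert $\xi$ between consecutive terms, and construct $x$ and $F$ as above from the new sequence. Again $0\notin\Sigma(C,F,x)$. For $s_k=3\cdot2^{-k-2}$ we have $\partial F(s_ke)=[\eta_k,\eta_{k+1}]$, and for large $k$ the function $H(\cdot,s_k)$ has opposite signs at the ends of this segment. So $s_ke\in\Sigma(C,F,x)$ for large $k$. Now apply Lemma 2.3. ∎

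**Example 4.2.** In $\ell_4$, with unit vectors $e_0,e_1,\ldots$, take $C=\mathbf Re_0$, $x=\frac54e_0$ and

$$F(z)=z_0+\sup_{k\ge1}\big(z_k+2^{1-k}z_0-4^{-k}\big).$$

Let $\eta\in\partial F(se_0)$. If $s\le0$, then $J^{-1}\eta=e_0$. If $s>0$, then $\eta=be_0^*+te_k^*+(1-t)e_{k+1}^*$ with $b\ge1$ and $t\in[0,1]$, so

$$(J^{-1}\eta)_0=\|\eta\|_{4/3}^{2/3}\,b^{1/3}\ge(1+2^{-1/3})^{1/2}>\tfrac54 .$$

Hence $\Sigma(C,F,x)=\emptyset$.

To apply Lemma 4.1 in a general space, fix a free ultrafilter $\mathcal U$ on $\mathbf N$. An *array* is a finite family of weakly null sequences $\{v_n^l\}_n$, $l=1,\dots,m$. Its *mesh* is $\sup_{l,n}\|v_n^l\|$. For $\bar n=(n_1,\dots,n_m)$ put $v_{\bar n}=\sum_lv^l_{n_l}$, and write $\lim_{\bar n}=\lim_{n_1,\mathcal U}\cdots\lim_{n_m,\mathcal U}$. The array is *normalized* if $\lim_{\bar n}\|v_{\bar n}\|=1$. The *type* of a normalized array is the convex function

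$$\sigma(h)=\lim_{\bar n}\tfrac12\|h+v_{\bar n}\|^2 .$$

By uniform smoothness $\sigma$ is Fréchet differentiable, and $\nabla\sigma(h)$ is the weak limit of $J(h+v_{\bar n})$. We have $\sigma(0)=\frac12$, $\sigma(h)\ge\frac12\|h\|^2$ and $\|\nabla\sigma(h)\|\le\|h\|+1$. Also $\nabla\sigma$ is uniformly monotone on bounded sets, with constants independent of the array.

**Lemma 4.3.** *Let $\{\sigma_j\}$ be a sequence of types which does not converge to $\frac12(\|\cdot\|^2+1)$ uniformly on bounded sets. Then, along a subsequence, there are unit vectors $e_j$ and a bounded sequence $\{b_j\}$ such that the points $q_j=P_{\mathbf Re_j}J^{-1}\nabla\sigma_j(b_j)$ satisfy*

$$\inf_j|\langle e_j,\nabla\sigma_j(b_j-q_j)\rangle|>0 .$$

*Proof.* Let $a_j$ minimize $\sigma_j$. Then $\|a_j\|\le1$ and $\nabla\sigma_j(a_j)=0$. The function $\tau_j(h)=\sigma_j(a_j+h)-\sigma_j(a_j)$ satisfies

$$\max\{0,\tfrac12\|a_j+h\|^2-\tfrac12\}\le\tau_j(h)\le\tfrac12\|h\|^2+2\|h\|. \tag{10}$$

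Suppose that $\tau_j\to\frac12\|\cdot\|^2$ uniformly on bounded sets. Taking $h=ta_j$ in (10) gives $\limsup\|a_j\|^2\le1/(2t)$ for every $t>0$, so $a_j\to0$. Since $\sigma_j(h)=\tau_j(h-a_j)-\tau_j(-a_j)+\frac12$, this contradicts the hypothesis.

Hence, along a subsequence, $\tau_j(h_j)-\frac12\|h_j\|^2$ has constant sign and stays away from $0$ for some bounded $\{h_j\}$. So there are $\varepsilon>0$ and $\kappa\ne1$, close to $1$, such that

$$\Phi_j:=\operatorname{sgn}(\kappa-1)\big(\tau_j-\tfrac\kappa2\|\cdot\|^2\big)\quad\text{satisfies}\quad\Phi_j(h_j)\ge\varepsilon .$$

By (10), $\Phi_j$ is bounded above, and $\{\Phi_j\ge\varepsilon\}$ lies in an annulus $0<r\le\|h\|\le r'$ independent of $j$. Ekeland's principle [8] gives $x_j$ with $\Phi_j(x_j)\ge\varepsilon$ and $\|\nabla\Phi_j(x_j)\|\le1/j$.

Put $b_j=a_j+x_j$ and $e_j=x_j/\|x_j\|$. Then $\nabla\sigma_j(b_j)-J(\kappa x_j)\to0$. Therefore $J^{-1}\nabla\sigma_j(b_j)-\kappa x_j\to0$, and so $q_j-\kappa x_j\to0$. Thus $b_j-q_j=a_j+s_je_j$, where $\{s_j\}$ is bounded and $\liminf|s_j|\ge|\kappa-1|r$. Since $\nabla\sigma_j(a_j)=0$, uniform monotonicity gives the conclusion for large $j$. ∎

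**Theorem 4.4.** *For a uniformly convex and uniformly smooth Banach space $E$, the following are equivalent:*

(a) *$J$ is weakly sequentially continuous.*

(b) *$\Sigma(C,f,x)$ is nonempty and compact for all nonempty closed convex $C$, all $x$ and all Lipschitz convex $f$.*

(c) *$\Sigma(C,f,x)$ is closed whenever $C$ is a line, $x\in C$ and $f$ is admissible.*

(d) *In $E\oplus_2E$, $\Sigma(C,f,x)\ne\emptyset$ for all nonempty closed convex $C$, all $x$ and all Lipschitz convex $f$.*

(e) *In $E\oplus_2E$, $\Sigma(C,f,x)\ne\emptyset$ whenever $C$ is a line, $x\in C$ and $f$ is admissible.*

*Proof.* The space $E\oplus_2E$ is uniformly convex and uniformly smooth, with duality mapping $J\times J$. So (a) implies (b) and (d) by Lemma 2.2(i) and Theorem 3.1. Trivially (b) implies (c), and (d) implies (e). Assume now that (a) fails.

*Step 1. Condition (c) fails.* Since $(m_2)$ fails, some normalized array with a single row $\{v_n\}$ has type $\sigma\ne\frac12(\|\cdot\|^2+1)$. Apply Lemma 4.3 with $\sigma_j=\sigma$ to obtain $e,b,q$. Put $\xi=\nabla\sigma(b)$ and define $G$ as in Lemma 4.1. By the Eberlein–Šmulian theorem there are functionals $\xi_k=J(b+v_{n_k})$ with

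$$\xi_k\rightharpoonup\xi,\qquad G(\xi_k)=-\langle e,J(b-q+v_{n_k})\rangle\to-\langle e,\nabla\sigma(b-q)\rangle\ne0 .$$

Lemma 4.1(ii) applies.

*Step 2. Condition (e) fails.* The functions $t\mapsto G(\xi+t(\xi_k-\xi))$ are bounded and equicontinuous on $[0,1]$. We may assume that they converge uniformly to a function $g$, and then $g(0)=0\ne g(1)$. Let $t_*$ be the smallest point at which $|g|$ attains its maximum. Then $g(t_*)+g(t)$ has no zero in $[0,t_*]$, so

$$\min_{0\le t\le t_*}|g(t_*)+g(t)|>0. \tag{11}$$

Put $\zeta_k=\xi+t_*(\xi_k-\xi)$ and consider the sequence

$$(\zeta_1,\xi),\ (\zeta_1,\zeta_2),\ (\xi,\zeta_2),\ (\zeta_3,\zeta_2),\ (\zeta_3,\xi),\ (\zeta_3,\zeta_4),\ (\xi,\zeta_4),\ \ldots$$

It converges weakly to $(\xi,\xi)$. On the segment joining two consecutive terms, one coordinate is fixed at some $\zeta_k$ and the other runs through $[\xi,\zeta_{k\pm1}]$.

For the line spanned by $(e,e)/\sqrt2$, the point $q$ of Lemma 4.1 becomes $(q,q)$, and $G$ becomes $(\eta,\eta')\mapsto(G(\eta)+G(\eta'))/\sqrt2$. By (11), Lemma 4.1(i) applies in $E\oplus_2E$. ∎

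We next show what solvability in $E$ itself requires. By a *Banach function space* we mean a Banach space of measurable functions in which $y\in E$ and $|z|\le|y|$ imply $z\in E$ and $\|z\|\le\|y\|$.

**Theorem 4.5.** *Let $E$ be uniformly convex and uniformly smooth. Suppose that $\Sigma(C,f,x)\ne\emptyset$ whenever $C$ is a line in $E$, $x\in C$ and $f$ is admissible. Then the following hold:*

(i) *For every $\varepsilon>0$, every infinite-dimensional closed subspace of $E$ contains a $(1+\varepsilon)$-isomorphic copy of $\ell_2$. In particular, $E$ contains no isomorphic copy of $\ell_p$, $p\ne2$.*

(ii) *If $E$ is a Banach function space over a nonatomic $\sigma$-finite measure space, then $E$ is isometric to a Hilbert space.*

*Proof.* *Step 1. If $\sigma_j$ are the types of normalized arrays whose meshes tend to $0$, then $\sigma_j\to\frac12(\|\cdot\|^2+1)$ uniformly on bounded sets.*

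Suppose not. Take $e_j,b_j,q_j$ from Lemma 4.3, and let $\delta>0$ be the infimum there. Fix a large $j$ and drop it from the notation. The triples

$$\Theta(\bar n)=\big(J(b+v_{\bar n}),\ \langle e,J(b-q+v_{\bar n})\rangle,\ \|v_{\bar n}\|\big)$$

form a countable bounded subset of $E^*\times\mathbf R^2$. Their weak closure is weakly compact and metrizable, say by a metric $d$. For a tuple $A$ of length less than $m$, let $\Theta(A)$ be the iterated limit in the remaining variables.

Choose $n_1<n_2<\cdots$ inductively so that $d(\Theta(A,n_i),\Theta(A))<2^{-i}$ for every increasing tuple $A$ from $\{n_1,\dots,n_{i-1}\}$ of length less than $m$, including the empty tuple. Then

$$d\big(\Theta(n_{i_1},\dots,n_{i_m}),\Theta(\emptyset)\big)<2^{1-i_1}\qquad\text{for }i_1<\dots<i_m .$$

For $i=1,2,\ldots$, pass from the indices $(i,\dots,i+m-1)$ to $(i+1,\dots,i+m)$ by raising one entry at a time, starting from the right. Let $y_1,y_2,\ldots$ be the corresponding vectors $b+v_{\bar n}$. Then $\|y_{k+1}-y_k\|$ is at most twice the mesh, and $\xi_k:=Jy_k\rightharpoonup\nabla\sigma(b)$. With $G$ as in Lemma 4.1, for large $k$ we have

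$$\|y_k\|\le\|b\|+2,\qquad|G(\xi_k)|\ge3\delta/4 .$$

The bounds for $b$ and $q$ do not depend on $j$. So if $j$ was chosen large enough, uniform continuity of $J$ and $J^{-1}$ gives $|G|\ge\delta/2$ on $[\xi_k,\xi_{k+1}]$ for all large $k$. Lemma 4.1(i) now contradicts the hypothesis.

*Step 2. Proof of (i).* Let $Y$ be the given subspace and take unit vectors $v_n\rightharpoonup0$ in $Y$. Put $c_m=\lim_{\bar n}\|v_{n_1}+\dots+v_{n_m}\|$. The identity

$$\|s+v_n\|^2-\|s\|^2=\phi(s+v_n,s)+2\langle v_n,Js\rangle$$

shows that $c_m$ is nondecreasing. If it were bounded, Lemma 2.1 would give $\inf_m(c_{m+1}^2-c_m^2)>0$, which is absurd. So $c_m\to\infty$, and Step 1 applies to the arrays with $m$ rows equal to $\{v_n/c_m\}$.

Let $Z\subset Y$ be finite-dimensional and $\varepsilon'>0$. By Step 1 and compactness of balls in $Z$, there is a unit vector $y\in Y$ with

$$\big|\|h+y\|^2-\|h\|^2-1\big|\le\varepsilon'\qquad\text{for }h\in Z,\ \|h\|\le2/\varepsilon' .$$

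For larger $h$ the left-hand side is at most $2\|h\|\le\varepsilon'\|h\|^2$. By homogeneity,

$$\big|\|h+ty\|^2-\|h\|^2-t^2\big|\le\varepsilon'(\|h\|^2+t^2),\qquad h\in Z,\ t\in\mathbf R .$$

Repeating this choice with errors of sufficiently small sum produces a sequence in $Y$ that is $(1+\varepsilon)$-equivalent to the unit vector basis of $\ell_2$. The last assertion follows because $\ell_2$ does not embed in $\ell_p$ for $p\neq2$.

*Step 3. Proof of (ii).* Replace the measure by an equivalent probability measure, and let $\{r_n\}$ be independent symmetric signs. Being reflexive, $E$ has order continuous norm. So for $z\in E$ and $\xi\in E^*$, the set function $A\mapsto\langle z1_A,\xi\rangle$ is an absolutely continuous finite signed measure. It follows that $zr_n\rightharpoonup0$.

Let $h,y$ have disjoint supports and $\|y\|=1$. By order continuity and nonatomicity, there are finite partitions $\{A_l\}$ with $\max_l\|y1_{A_l}\|$ arbitrarily small. The array $v_n^l=y1_{A_l}r_n$ satisfies $|v_{\bar n}|=|y|$ and $|h+v_{\bar n}|=|h+y|$. Step 1 gives $\|h+y\|^2=\|h\|^2+\|y\|^2$. By Kakutani's representation theorem [15, Theorem 1.b.2], a Banach lattice satisfying this identity for all disjoint pairs is isometric to an $L_2$-space. ∎

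## 5. DIFFERENTIABLE FUNCTIONALS

By Theorems 3.1 and 4.5, the failure in $\ell_p$ is caused by nonsmoothness. We now examine the limits of what smoothness can achieve.

**Theorem 5.1.** *A uniformly convex and uniformly smooth Banach space $E$ has (L) if and only if $\Sigma(C,f,x)$ is nonempty and compact for all nonempty closed convex $C$, all $x\in E$ and all Lipschitz convex $f$ of class $C^1$.*

*Proof.* One implication is Theorem 3.1. Suppose that (L) fails, and take $x,y_n,w_n$ from Lemma 2.2(iii). Put $\zeta_n=J(x-y_n)$ and $W=\sup\|w_n\|$. Choose $\kappa,\rho\in(0,1)$ so small that $\xi_n=Jy_n+\kappa\zeta_n$ satisfies

$$\|R(x-J^{-1}\xi_n,u)-\zeta_n\|\le\frac1{16W}\qquad\text{for all }n\text{ and }\|u\|\le\rho W. \tag{12}$$

We may assume that $\{Jy_n\}$ and $\{\zeta_n\}$ converge weakly. Since $w_n\rightharpoonup0$, after passing to a further subsequence we have

$$|\langle w_j,Jy_n\rangle|\le\kappa/16,\qquad|\langle w_j,\zeta_n\rangle|\le1/16\qquad(j\ne n).$$

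Let $C=\{\rho\sum t_jw_j:t_j\ge0,\ \sum t_j\le1\}$, which is the closed convex hull of the weakly null sequence $\{\rho w_j\}$. Put $u_n=Q_C(x-J^{-1}\xi_n)$, and for fixed $n$ write $u_n=\rho\sum t_jw_j$.

From (4) with $v=\rho w_n$ and (12) we get $\langle u_n,\zeta_n\rangle\ge7\rho/8$. Hence $t_n\ge13/16$, and so $\langle u_n,\zeta_k\rangle\le\rho/4$ for $k\ne n$. Since $|\langle u_n,Jy_k\rangle|\le\kappa\rho/16$ for all $k$,

$$\langle u_n,\xi_n-\xi_k\rangle\ge\kappa\rho/2\qquad(k\ne n). \tag{13}$$

Thus the Lipschitz convex function $F=\sup_k\langle\cdot,\xi_k\rangle$ equals $\langle\cdot,\xi_n\rangle$ on a ball about $u_n$ whose radius is independent of $n$. For small $\mu$ it follows that $\nabla F^\mu(u_n)=\xi_n$, so $u_n\in\Sigma(C,F^\mu,x)$ for every $n$. By (13), $\langle u_n-u_k,\xi_n-\xi_k\rangle\ge\kappa\rho$ for $k\neq n$. Hence $\{u_n\}$ has no convergent subsequence. ∎

The space $L_p[0,1]$ contains $\ell_p\oplus_p\ell_2$ isometrically: use disjointly supported functions on $[0,\frac12]$ and independent Gaussian variables on $[\frac12,1]$. The next theorem therefore applies to it.

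**Theorem 5.2.** *Let $E$ be uniformly convex and uniformly smooth, and let it contain $\ell_p\oplus_p\ell_2$ isometrically for some $p\ne2$. Then there are a closed subspace $C$, a point $x\in C$ and an admissible $f$ of class $C^1$ with $\Sigma(C,f,x)=\emptyset$.*

*Proof.* There are four steps.

*Step 1. A ray.* Let $\{e_k\}_{k\ge0}$ and $\{e_k'\}_{k\ge0}$ be the unit vector bases of the two summands. For $z=(a,b)\in\ell_p\oplus_p\ell_2$ with $a\ge0$ and $b\neq0$, the restriction of $Jz$ to this subspace is

$$\|z\|^{2-p}\big((a_k^{p-1})_k,\ \|b\|^{p-2}b\big).$$

Put $c=2^{(p-2)/2}\ne1$. For $k\ge1$ and $s\in[0,1]$ define

$$\beta(k+s)=\cos(\pi s/2)\,e_k'+\sin(\pi s/2)\,e_{k+1}' .$$

Define $\alpha(t)\in\ell_p$ by $\alpha_k(t)=(c\beta_k(t))^{1/(p-1)}$ for $k\ge1$, with $\alpha_0(t)\ge0$ chosen so that $\|\alpha(t)\|$ is constant. Set

$$x=e_0',\qquad y_t=x+\alpha(t)+\beta(t),\qquad C=\overline{\operatorname{span}}\{e_0',\ e_k-e_k':k\ge1\}.$$

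The path $y_t$, $t\geq1$, is continuous, and $\|y_t\|$ and $\|y_t-x\|$ are constant.

The functional $Jy_t$ vanishes at each $e_k-e_k'$, $k\geq1$, and equals $c\|y_t\|^{2-p}$ at $e_0'$. So $Jy_t|_C$ is a nonzero functional $\Lambda$ independent of $t$. The functional $J(y_t-x)$ vanishes at $e_0'$ and equals $(c-1)\|y_t-x\|^{2-p}\beta_k(t)$ at $e_k-e_k'$. Consequently

$$\inf_t\|J(x-y_t)|_C\|>0,\qquad\lim_{t\to\infty}\langle u,J(x-y_t)\rangle=0\quad(u\in C). \tag{14}$$

*Step 2. A continuous selection.* Put $L=\|y_t\|+1$, $r=2(\|x\|+L)$ and $K=\{u\in C:\|u\|\le r\}$. We claim that for some $\delta>0$,

$$\liminf_{t\to\infty}\|R(x-y_t,u)|_C\|>2\delta\qquad\text{for all }u\in K .$$

For $u$ in a small ball about $0$, this follows from the first part of (14) and uniform continuity. For the remaining $u$, (6) gives

$$\langle u,R(x-y_t,u)\rangle\le\langle u,J(x-y_t)\rangle-\rho$$

with $\rho>0$ fixed, and the second part of (14) applies.

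By uniform continuity, $K$ is covered by relatively open sets $U$ for which there is $T_U\ge1$ with $\|R(x-y_t,u)|_C\|\ge\delta$ whenever $u\in U$ and $t\ge T_U$. Averaging the numbers $T_U$ by a locally finite partition of unity gives a continuous $T:K\to[1,\infty)$. For each $u$ we have $T(u)\ge T_U$ for some $U\ni u$. Hence $\|R(x-y_{T(u)},u)|_C\|\ge\delta$ on $K$.

Choose $\kappa>0$ with $\kappa(r+1)<\min\{1,\|\Lambda\|\}$, and so small that the continuous mapping $\xi(u)=Jy_{T(u)}+\kappa Ju$ satisfies

$$R(x-J^{-1}\xi(u),u)|_C\ne0\qquad\text{for all }u\in K. \tag{15}$$

*Step 3. A convex function with derivative $\xi$ on $K$.* Define

$$F(z)=\sup_{u\in K}\Big\{\langle z,\xi(u)\rangle-\frac\kappa2\|u\|^2\Big\}.$$

This function is convex and $(L-\kappa)$-Lipschitz. For $z\in C$ the term indexed by $u$ equals

$$\Lambda(z)+\tfrac\kappa2\big(\|z\|^2-\phi(z,u)\big).$$

Fix $z\in K$. Then the supremum at $z$ is attained at $u=z$. For $h\ne0$, let $u_h\in K$ attain the supremum at $z+h$ to within $\|h\|^2$. Then $\frac\kappa2\phi(z,u_h)\le2L\|h\|+\|h\|^2$, so $u_h\to z$ as $h\to0$ by Lemma 2.1. Therefore

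$$0\le F(z+h)-F(z)-\langle h,\xi(z)\rangle\le\langle h,\xi(u_h)-\xi(z)\rangle+\|h\|^2=o(\|h\|).$$

*Step 4. Smoothing outside $K$.* Let $\psi=\kappa\,\theta(\operatorname{dist}(\cdot,K))$. This is $\kappa$ times a Moreau envelope of the distance function, so it is convex, $C^1$ and $\kappa$-Lipschitz. It is nonnegative and vanishes exactly on $K$. Choose Moreau envelopes $F_k$ of $F$ with $F-4^{-k}\le F_k\le F$, and put

$$g_k=F_k+2^{-k}\psi-2\cdot4^{-k}.$$

The smooth maximum

$$M_k(a,b)=b+4^{-k}\theta\big(4^k(a-b)+\tfrac12\big)$$

is convex and $C^1$, with nonnegative partial derivatives of sum $1$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+4^{-k}$, and it equals $\max\{a,b\}$ when $|a-b|\ge4^{-k}$.

Set $f_1=g_1$ and $f_k=M_k(f_{k-1},g_k)$. These functions are convex, $C^1$ and $L$-Lipschitz, and they increase with $k$. By induction $f_k\le F+\psi-4^{-k}$. Since also $f_k\ge g_k$, their limit $\tilde F$ satisfies

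$$F\le\tilde F\le F+\psi .$$

So $\tilde F$ has Fréchet derivative $\xi(z)$ at each $z\in K$.

If $z\notin K$, choose $j$ with $2^{-j}\psi(z)>3\cdot4^{-j}$. On a bounded neighbourhood of $z$ we have $f_j\ge g_j\ge F+\varepsilon$ for some $\varepsilon>0$, whereas $g_k+4^{-k}\le F+\varepsilon$ there for all large $k$. So the sequence $\{f_k\}$ is eventually constant on this neighbourhood. Hence $\tilde F$ is Fréchet differentiable everywhere, and so it is $C^1$.

By (5), $\Sigma(C,\tilde F,x)\subset K$. Since $C$ is a subspace, (4) and (15) show that this set is empty. Finally, $\tilde F\le\Lambda+\kappa(r+1)\|\cdot\|$ on $C$, so $\inf_C\tilde F=-\infty$. Lemma 2.3 completes the proof. ∎
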